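\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\env}{\operatorname{env}}

\begin{document}
\title{\bf Whole-Sequence Convergence of the Perturbed DCA to d-Stationary Points of Nonsmooth DC Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The perturbed difference-of-convex algorithm (perturbed DCA) of [Z.~Feng and Y.~Yuan, arXiv:2601.02084 (2026)] solves one convex subproblem per iteration and never evaluates the objective. Its d-stationarity guarantee requires a condition that ties the perturbation radii to the unknown distance from a cluster point, and convergence of the whole sequence was left open. We give an explicit random rule for the radii that removes this condition. For every DC program with subanalytic components and bounded level sets, the iterates then almost surely have finite length and converge to a d-stationary point, at an explicit asymptotic rate. The subtracted function need not be a finite maximum, and no nondegeneracy is assumed. We prove that no deterministic nonincreasing sequence of radii has this property. For the hybrid variant, we show under bounded level sets alone that every cluster point is a local minimizer, and that a vanishing regularization makes the whole sequence converge, almost surely.
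\end{abstract}

\section{Introduction}
We study the difference-of-convex (DC) program
\begin{equation}\label{eq:dc}
\min_{x\in\R^n}\ \zeta(x):=\phi(x)-\psi(x),
\end{equation}
with $\phi:\R^n\to(-\infty,+\infty]$ proper, closed and convex, and $\psi:\R^n\to\R$ convex. Much of the literature treats the \emph{finite-max case}, in which $\psi=\max_{i\in\mathcal I}\psi_i$ for finitely many smooth convex functions $\psi_i$. We do not assume this structure.

The difference-of-convex algorithm (DCA) \cite{PL} and its proximal version \cite{GTT} replace $\psi$ by an affine minorant and solve the resulting convex problem. Their cluster points are critical, but a critical point may still have a descent direction. Pang, Razaviyayn and Alvarado \cite{PRA} obtained the stronger property of \emph{directional stationarity} (d-stationarity) in the finite-max case, by solving a subproblem for each nearly active piece. For methods of this type, convergence of the whole sequence is known under further assumptions \cite{LZS,DT}. Most recently, Le Thi, Huynh and Pham Dinh \cite[Thm.~3.3]{LHP} proved it under the \L ojasiewicz inequality, for finitely many strongly convex pieces with locally Lipschitz gradients. They also give subsequential results for more general $\psi$ and for a randomized variant. Niu \cite{Niu} screens the nearly active pieces by random projections and proves subsequential convergence. These methods work with a family of pieces or minorants of $\psi$, which can be expensive to construct.

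Feng and Yuan \cite{FY} avoid such families. Their \emph{perturbed DCA} takes a proximal DCA step from $x^k+\alpha_k\xi^k$, where $\xi^k$ is a random unit vector. Their Theorem~1 treats the finite-max case with Lipschitz gradients, bounded level sets and $\sum_k\alpha_k^2<\infty$. It states that a cluster point $x^*$ is almost surely d-stationary if two more conditions hold. First, each piece active at $x^*$ must be strictly exposed by some direction. Second, if several pieces are active, the \emph{relative-rate condition}
\begin{equation}\label{eq:relrate}
\|x^k-x^*\|\le C\alpha_k
\end{equation}
must hold along a subsequence, with $C$ below a threshold that depends on $x^*$. This is a hypothesis on the trajectory and cannot be checked from the data. Their Theorem~2 removes \eqref{eq:relrate}, but keeps the first condition, for a \emph{hybrid} method with a sufficient-decrease test and a fallback step. Greenstein and Hallak \cite{GH} showed that a random trial step with a function-value test gives d-stationary cluster points for much more general objectives. These guarantees are all subsequential, and Feng and Yuan ask whether the whole sequence generated by either of their methods converges \cite[Sec.~6]{FY}.

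We answer this question for both methods. For the perturbed DCA, the radii face two opposing demands. They must be small for the iterates to converge, and they must sometimes exceed the remaining distance to the limit, which the later perturbations themselves enlarge. We use geometrically decaying radii that are replaced, at rare random times, by much larger ones. Occasional perturbations are familiar from smooth saddle-point avoidance \cite{Jin}. The new point is that the relative-rate condition need only be verified for radii that \emph{could have been drawn}. During a long gap between large radii, the iterates come so close to their limit that a large radius would satisfy \eqref{eq:relrate}. The probabilities of these unused radii have an infinite sum, and this forces d-stationarity.

Our contributions are the following.
\begin{itemize}
\item With these radii, the perturbed DCA almost surely has finite length and converges to a d-stationary point whenever $\phi$ and $\psi$ are subanalytic and $\zeta$ has bounded level sets (Theorem~\ref{thm:main}, the main result). Subanalyticity, which holds for the regression and clustering models tested in \cite{FY}, thus replaces the relative-rate, exposedness, smoothness and finite-max hypotheses of \cite[Thm.~1]{FY}. Unlike \cite{LHP,GH}, the method uses neither active sets nor function values.
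\item For the hybrid method, bounded level sets alone imply that every cluster point minimizes $\zeta$ over a ball of prescribed radius. With a vanishing regularization, the whole sequence converges (Theorem~\ref{thm:hybrid}).
\item The main result fails for every deterministic nonincreasing sequence of radii. For polynomially or geometrically decaying radii, the iterates can converge to a point that is not d-stationary with probability close to one (Theorem~\ref{thm:monotone}). The \L ojasiewicz inequality that we derive from subanalyticity cannot be dropped either (Proposition~\ref{prop:flat}).
\end{itemize}

Section~\ref{sec:prelim} collects examples and basic facts. Sections~\ref{sec:pdca} and~\ref{sec:hybrid} treat the perturbed DCA and the hybrid method. Section~\ref{sec:counter} contains the counterexamples, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notations} We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S^{n-1}$ for the unit sphere and $\mathbb B(x,r)$ for a closed ball. The vectors $x_+$ and $x_-$ are the componentwise positive and negative parts of $x$. A parameter $\sigma>0$ is fixed throughout. For a proper closed convex $f$, the Moreau envelope is $\env_f(w):=\min_x\{f(x)+\frac\sigma2\|x-w\|^2\}$, and $\prox_{f/\sigma}(w)$ is the minimizer. Recall that $\prox_{f/\sigma}$ is nonexpansive and $\nabla\env_f(w)=\sigma(w-\prox_{f/\sigma}(w))$.

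\section{Preliminaries and Motivating Examples}\label{sec:prelim}

Two classes of models illustrate the scope of the results.

\begin{example}[Piecewise linear-quadratic models]\label{ex:plq}
In $K$-sparse regression \cite{GTT}, $\phi(x)=\frac12\|Ax-b\|^2+\nu\|x\|_1$ with $\nu>0$, and $\psi(x)$ is $\nu$ times the sum of the $K$ largest $|x_i|$. Here $\phi$ is piecewise linear-quadratic (PLQ) and $\psi$ is piecewise affine. The same holds for capped-$\ell_1$ least squares and $K$-medians clustering, as formulated in \cite[Sec.~2]{FY}.
\end{example}

\begin{example}[Subanalytic models]
A function is subanalytic if its graph is a subanalytic set. This includes semialgebraic functions and their sums with real-analytic functions on $\R^n$. It therefore covers $K$-means clustering, the logistic loss, the penalty $\|x\|_1-\|x\|$, and the difference between the nuclear norm and a Ky Fan norm. The last two are outside the finite-max case, since $\partial\psi(0)$ is in general not a polytope.
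\end{example}

\begin{definition}[d-stationary point \cite{PRA}]
A point $x^*\in\dom\phi$ is d-stationary for \eqref{eq:dc} if the directional derivative satisfies $\zeta'(x^*;d)\ge0$ for every $d\in\R^n$.
\end{definition}

For $z\in\R^n$ and $g\in\partial\psi(z)$, let $T(z,g)$ be the solution and $Q(z,g)$ the optimal value of
\begin{equation}\label{eq:sub}
\min_{x\in\R^n}\Big\{\phi(x)-\psi(z)-\langle g,x-z\rangle+\frac\sigma2\|x-z\|^2\Big\}.
\end{equation}
We also use the smooth function $\Phi:=\env_\phi-\env_\psi$ studied in \cite{THP,SS}. The following facts are standard.

\begin{proposition}\label{prop:basic}
Let $g\in\partial\psi(z)$, $y=T(z,g)$ and $w=z+g/\sigma$.
\begin{enumerate}
\item[(i)] For all $x\in\dom\phi$ and $h\in\partial\psi(x)$,
\[
\zeta(y)+\frac\sigma2\|y-z\|^2\le Q(z,g)\le\zeta(x)+\langle h-g,x-z\rangle+\frac\sigma2\|x-z\|^2 .
\]
\item[(ii)] $y=\prox_{\phi/\sigma}(w)$, $\Phi(w)=Q(z,g)$ and $\nabla\Phi(w)=\sigma(z-y)$.
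\item[(iii)] If $x^*\in\dom\phi$ is not d-stationary, then $Q(x^*,g^*)<\zeta(x^*)$ for some $g^*\in\partial\psi(x^*)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) follows from $\psi(y)\ge\psi(z)+\langle g,y-z\rangle$ and $\psi(x)-\psi(z)\le\langle h,x-z\rangle$. For (ii), note that $z=\prox_{\psi/\sigma}(w)$ and $\env_\psi(w)=\psi(z)+\|g\|^2/(2\sigma)$, and complete the square in \eqref{eq:sub}. For (iii), take $d$ with $\phi'(x^*;d)<\psi'(x^*;d)$, and $g^*\in\partial\psi(x^*)$ with $\langle g^*,d\rangle=\psi'(x^*;d)$ \cite[Thm.~23.4]{Roc}. The objective of \eqref{eq:sub} for $(x^*,g^*)$ equals $\zeta(x^*)$ at $x^*$ and has a negative derivative along $d$.
\end{proof}

We use two assumptions on the problem. The second is needed only in Lemma~\ref{lem:length} and Theorem~\ref{thm:main}.

\begin{assumption}[Bounded level sets]\label{ass:level}
For each $c\in\R$, the set $\{\zeta\le c\}$ is bounded.
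\end{assumption}

Since $\zeta$ is lower semicontinuous, it is then bounded below. In the examples above, Assumption~\ref{ass:level} can be enforced by adding the indicator of a box to $\phi$.

\begin{assumption}[\L ojasiewicz inequality]\label{ass:loj}
For each $\bar w$ with $\nabla\Phi(\bar w)=0$, there are $\theta\in[\frac12,1)$ and $C>0$ such that $|\Phi(w)-\Phi(\bar w)|^\theta\le C\|\nabla\Phi(w)\|$ for all $w$ near $\bar w$.
\end{assumption}

We say that Assumption~\ref{ass:loj} holds \emph{with exponent $\frac12$} if $\theta=\frac12$ works at every such $\bar w$.

\begin{proposition}\label{prop:loj}
Assumption~\ref{ass:loj} holds if $\phi$ and $\psi$ are subanalytic. It holds with exponent $\frac12$ if they are PLQ.
\end{proposition}
\begin{proof}
As $w$ ranges over a compact box $K$, the pair $(\prox_{\phi/\sigma}(w),\phi(\prox_{\phi/\sigma}(w)))$ stays in a compact box $K'$. Hence, on $K$,
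\[
\env_\phi(w)=\min\{s+\tfrac\sigma2\|x-w\|^2\mid(x,s)\in K'\cap\operatorname{gph}\phi\},
\]
and likewise for $\psi$. Bounded subanalytic sets belong to the o-minimal structure of globally subanalytic sets, which is closed under projections and Boolean operations \cite{DM}. So $\Phi$ is subanalytic. By \cite[Thm.~3.1]{BDL}, a continuous subanalytic function satisfies the \L ojasiewicz inequality at each critical point with an exponent in $[0,1)$. The exponent can always be increased.

In the PLQ case, both proximal mappings are piecewise affine \cite[Prop.~12.30]{RW}, and hence so is $\nabla\Phi$. The set $W=\{\nabla\Phi=0\}$ is then a finite union of polyhedra, and $\Phi$ is constant on each. Polyhedral multifunctions are locally upper Lipschitz \cite{Rob}, so $\dist(w,W)\le C\|\nabla\Phi(w)\|$ near $\bar w$. For $w$ close to $\bar w$, a nearest point $w'\in W$ lies in one of the polyhedra containing $\bar w$. Since $\nabla\Phi$ is $2\sigma$-Lipschitz,
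\[
|\Phi(w)-\Phi(\bar w)|=|\Phi(w)-\Phi(w')|\le\sigma\|w-w'\|^2\le\sigma C^2\|\nabla\Phi(w)\|^2.\qedhere
\]
\end{proof}

We will use the conditional Borel--Cantelli lemma \cite[Thm.~4.3.4]{Dur} in the following form. If $\{\F_k\}$ is a filtration and $A_k\in\F_{k+1}$, then almost surely $A_k$ occurs infinitely often if and only if $\sum_k\Prob(A_k\mid\F_k)=\infty$.

\section{A Perturbed DCA with Intermittent Radii for the DC Program~\eqref{eq:dc}}\label{sec:pdca}

Algorithm~\ref{alg:pdca} is \cite[Alg.~3]{FY}, stated for general $\psi$. We write its radius as $\alpha_k=\gamma(x^k)\beta_k$, where $\beta_k$ is random and $\gamma:\R^n\to(0,1]$ is a fixed continuous function with
\[
G:=\sup\{\gamma(x)\|g\|\mid x\in\dom\phi,\ \|z-x\|\le1,\ g\in\partial\psi(z)\}<\infty .
\]
Such a function always exists because $\partial\psi$ is locally bounded. Its only purpose is to keep the iterates bounded, and $G$ need not be known. One can take $\gamma\equiv1$ if $\psi$ is Lipschitz or $\dom\phi$ is bounded, $\gamma(x)=(1+\|x\|)^{-1}$ in the setting of \cite[Thm.~1]{FY}, and $\gamma(x)=e^{-\|x\|}$ for any semialgebraic $\psi$.

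\begin{algorithm}[htbp]
\caption{Perturbed DCA with random radii}\label{alg:pdca}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\dom\phi$, $\sigma>0$, the function $\gamma$.
\FOR{$k=0,1,\dots$}
\STATE \textbf{Step 1}. Draw $\beta_k\in(0,1]$ and $\xi^k\sim\mathrm{Unif}(\mathbb S^{n-1})$. Set $\alpha_k=\gamma(x^k)\beta_k$ and $\hat x^k=x^k+\alpha_k\xi^k$.
\STATE \textbf{Step 2}. Take any $g^k\in\partial\psi(\hat x^k)$.
\STATE \textbf{Step 3}. Set $x^{k+1}=T(\hat x^k,g^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\F_k$ be the history of iterations $0,\dots,k-1$. Subgradients are chosen measurably, and $\beta_k$, $\xi^k$ and $\F_k$ are mutually independent. Put
\[
Q_k:=Q(\hat x^k,g^k),\qquad r_k:=\|x^{k+1}-\hat x^k\|,\qquad H_k(s):=\Prob(\beta_k>s).
\]
We first allow any law of the radii that satisfies the next assumption.

\begin{assumption}\label{ass:sum}
$\sum_k\E\beta_k<\infty$.
\end{assumption}

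\begin{lemma}[Boundedness and approximate descent]\label{lem:descent}
Suppose that Assumptions~\ref{ass:level} and~\ref{ass:sum} hold, and let $D=2G+\sigma/2$. Then
\begin{equation}\label{eq:descent}
Q_{k+1}\le Q_k-\frac\sigma2r_k^2+D\beta_{k+1}.
\end{equation}
Almost surely, $\{x^k\}$ is bounded, $r_k\to0$, and $\zeta(x^k)$ and $Q_k$ have a common finite limit $\zeta^*$.
\end{lemma}
\begin{proof}
Proposition~\ref{prop:basic}(i) with $z=\hat x^k$ and $x=x^k$ gives
\begin{equation}\label{eq:sandwich}
\zeta(x^{k+1})+\frac\sigma2r_k^2\le Q_k\le\zeta(x^k)+D\beta_k,
\end{equation}
which implies \eqref{eq:descent}. Almost surely $\sum_k\beta_k<\infty$. Then $\zeta(x^k)+D\sum_{j\ge k}\beta_j$ is nonincreasing and bounded below. So $\zeta(x^k)$ converges and $\{x^k\}$ is bounded. The other claims follow from \eqref{eq:sandwich}.
\end{proof}

\begin{remark}
The error in \eqref{eq:sandwich} can be of first order in the radius, even in expectation. Take $\sigma=1$, $\alpha_k=\alpha\le1$, $\phi(x)=\max\{0,2x-\alpha\}$, $\psi(x)=\max\{0,x\}$ and $x^k=\alpha/2$. Then $x^{k+1}=\pm\alpha/2$ with equal probability, and $\zeta$ increases by $\alpha/4$ on average. The second-order estimate \cite[Eq.~(13)]{FY} treats the selected piece as independent of $\xi^k$. We therefore do not use it, and work with summable radii.
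\end{remark}

The next lemma replaces the exposedness condition. It does not try to select a given piece of $\psi$. It uses the monotonicity of $\partial\psi$ to find a subgradient that is almost as good in the one direction that matters.

\begin{lemma}[Uniform escape probability]\label{lem:escape}
Let $R>0$, $c<c'$ and
\[
N:=\{z\in\mathbb B(0,R)\mid Q(z,g)\le c\text{ for some }g\in\partial\psi(z)\}\ne\emptyset .
\]
There are constants $\epsilon,p_{\min}>0$ such that, for all $k$,
\[
\Prob(Q_k\le c'\mid\F_k,\beta_k)\ge p_{\min}\quad\text{on the event}\quad\Big\{\frac2\epsilon\dist(x^k,N)<\alpha_k\le\epsilon\Big\}.
\]
\end{lemma}
\begin{proof}
Let $\Lambda$ bound the subgradients of $\psi$ on $\mathbb B(0,R+2)$. By Proposition~\ref{prop:basic}(ii), there is a bound $\bar\rho$ for $\|T(z,g)-z\|$ over $z\in\mathbb B(0,R)$ and $g\in\partial\psi(z)$. Choose $\epsilon\in(0,1]$ with
\[
(4\Lambda+2\Lambda\bar\rho+2\sigma\bar\rho+2\sigma)\epsilon\le c'-c .
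\]
Fix $x^k$ and $\alpha_k$ in the stated event. Take $z\in N$ with $\|x^k-z\|<\epsilon\alpha_k/2$, and $g\in\partial\psi(z)$ with $Q(z,g)\le c$. Write $y:=T(z,g)=z+\rho d$ with $0\le\rho\le\bar\rho$ and $d\in\mathbb S^{n-1}$.

Suppose that $\|\xi^k-d\|\le\epsilon/2$. Then $\hat x^k=z+\alpha_ku$ with $\|u-d\|\le\epsilon$, and $\|\hat x^k-z\|\le2\epsilon$. Monotonicity of $\partial\psi$ gives $\langle g^k-g,u\rangle\ge0$, so
\[
\langle g-g^k,d\rangle\le\langle g-g^k,d-u\rangle\le2\Lambda\epsilon .
\]
Evaluating the subproblem for $(\hat x^k,g^k)$ at $y$, we obtain
\begin{align*}
Q_k-Q(z,g)&\le\psi(z)-\psi(\hat x^k)+\langle g^k,\hat x^k-z\rangle+\rho\langle g-g^k,d\rangle\\
&\qquad+\frac\sigma2\big(\|y-\hat x^k\|^2-\|y-z\|^2\big)\\
&\le4\Lambda\epsilon+2\Lambda\bar\rho\epsilon+2\sigma\bar\rho\epsilon+2\sigma\epsilon^2\le c'-c .
\end{align*}
Thus $Q_k\le c'$, whichever subgradient is chosen. The probability $p_{\min}$ of the cap $\{\|\xi^k-d\|\le\epsilon/2\}$ is positive and does not depend on $d$.
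\end{proof}

This yields a criterion in which the realized radius in \eqref{eq:relrate} is replaced by its distribution. The cluster point depends on the future of the process, so the proof works with the deterministic sets $N$.

\begin{lemma}[Criterion for d-stationarity]\label{lem:criterion}
Suppose that Assumptions~\ref{ass:level} and~\ref{ass:sum} hold. Almost surely, every cluster point $x^*$ of $\{x^k\}$ that satisfies
\begin{equation}\label{eq:criterion}
\sum_kH_k\big(M\|x^k-x^*\|\big)=\infty\qquad\text{for all }M>0
\end{equation}
is d-stationary.
\end{lemma}
\begin{proof}
Fix rational $R,c,c'$ as in Lemma~\ref{lem:escape}. Since $\alpha_k\le\beta_k$,
\[
\Prob(Q_k\le c'\mid\F_k)\ge p_{\min}\Big[H_k\Big(\frac{2\dist(x^k,N)}{\epsilon\gamma(x^k)}\Big)-H_k(\epsilon)\Big].
\]
Markov's inequality gives $\sum_kH_k(\epsilon)<\infty$. By the conditional Borel--Cantelli lemma and $Q_k\to\zeta^*$, almost surely
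\begin{equation}\label{eq:implication}
\sum_kH_k\Big(\frac{2\dist(x^k,N)}{\epsilon\gamma(x^k)}\Big)=\infty\quad\Longrightarrow\quad\zeta^*\le c'.
\end{equation}
Fix a sample path on which Lemma~\ref{lem:descent} holds and \eqref{eq:implication} holds for all of these countably many triples.

Let $x^*$ be a cluster point satisfying \eqref{eq:criterion}. Lower semicontinuity gives $\zeta(x^*)\le\zeta^*$. If $x^*$ is not d-stationary, Proposition~\ref{prop:basic}(iii) provides $g^*$ and rationals with $Q(x^*,g^*)<c<c'<\zeta^*$ and $R>\|x^*\|$. Then $x^*\in N$, so $\dist(x^k,N)\le\|x^k-x^*\|$. Also $\inf_k\gamma(x^k)>0$, and each $H_k$ is nonincreasing. Hence the series in \eqref{eq:implication} diverges and $\zeta^*\le c'$, a contradiction.
\end{proof}

To verify \eqref{eq:criterion}, we bound the remaining length of the trajectory. The proof adapts the usual \L ojasiewicz telescoping argument \cite{AB}. Auxiliary potentials for nonsmooth $\psi$ were used in \cite{BB,LPT}, and descent with errors is treated in \cite{QMLM}. We need a form of the estimate in which each perturbation is counted only once.

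\begin{lemma}[Length of the tail]\label{lem:length}
Suppose that Assumptions~\ref{ass:level}--\ref{ass:sum} hold. Consider a sample path on which Lemma~\ref{lem:descent} holds and $\sum_k\beta_k^s<\infty$ for every $s>0$. There are $\theta\in[\frac12,1)$ and $C,c>0$ such that, for all large $k$,
\[
\sum_{j\ge k}\|x^{j+1}-x^j\|\le C\Big(\omega_k+\sum_{j>k/2}\beta_j^{1-\theta}\Big),\qquad
\omega_k:=\begin{cases}k^{-(1-\theta)/\theta},&\theta>\frac12,\\ e^{-ck},&\theta=\frac12.\end{cases}
\]
If Assumption~\ref{ass:loj} holds with exponent $\frac12$, one can take $\theta=\frac12$.
\end{lemma}
\begin{proof}
The points $w^k=\hat x^k+g^k/\sigma$ are bounded. By Proposition~\ref{prop:basic}(ii), $\Phi(w^k)=Q_k\to\zeta^*$ and $\|\nabla\Phi(w^k)\|=\sigma r_k\to0$. So their cluster points form a compact set on which $\nabla\Phi=0$ and $\Phi=\zeta^*$. Cover it by finitely many neighborhoods from Assumption~\ref{ass:loj}, and let $\theta$ be the largest of their exponents. With $u_k:=Q_k-\zeta^*$, we get for large $k$
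\begin{equation}\label{eq:lojk}
|u_k|\le1,\qquad r_k\le1,\qquad|u_k|^\theta\le C_1r_k .
\end{equation}

The increasing function $\chi(u)=\operatorname{sgn}(u)|u|^{1-\theta}$ is a primitive of $(1-\theta)|u|^{-\theta}$. For $u\in\R$ and $b>0$, it satisfies
\[
\chi(u+b)-\chi(u)\le2b^{1-\theta},\qquad\chi(u)-\chi(u-b)\ge\frac{(1-\theta)b}{(|u|+b)^\theta}.
\]
By \eqref{eq:lojk} and $2\theta\ge1$, we have $(|u_k|+\frac\sigma2r_k^2)^\theta\le C_2r_k$. Hence $\chi(u_k-\frac\sigma2r_k^2)\le\chi(u_k)-c_1r_k$ for some $c_1>0$; this is trivial if $r_k=0$. Set $h_k=\chi(u_k)$ and $\delta_k=2(D\beta_k)^{1-\theta}$. Then \eqref{eq:descent} gives
\begin{equation}\label{eq:h}
h_{k+1}\le h_k-c_1r_k+\delta_{k+1}.
\end{equation}

Fix a large $k$, let $m=\lfloor k/2\rfloor$, and put $\tilde h_j=h_j-\sum_{m<i\le j}\delta_i$ for $j\ge m$. Summing \eqref{eq:h} and using $h_j\to0$, we find
\begin{equation}\label{eq:tail}
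c_1\sum_{j\ge k}r_j\le h_k+\sum_{j>k}\delta_j=\tilde h_k+\sum_{j>k/2}\delta_j .
\end{equation}
We claim that $\tilde h_k\le C_3\omega_k$, and may assume $\tilde h_k>0$. Let $\kappa=\theta/(1-\theta)$. By \eqref{eq:lojk} and \eqref{eq:h}, $\tilde h_{j+1}\le\tilde h_j-c_2|h_j|^\kappa$ with $c_2=c_1/C_1$. Thus $h_j\ge\tilde h_j\ge\tilde h_k>0$ for $m\le j\le k$, and summation gives $c_2(k-m)\tilde h_k^\kappa\le h_m\le1$. If $\theta=\frac12$, then also $\tilde h_{j+1}\le e^{-c_2}\tilde h_j$ for $m\le j<k$, so $\tilde h_k\le e^{-c_2k/2}$. This proves the claim. The lemma follows from \eqref{eq:tail} and $\|x^{j+1}-x^j\|\le r_j+\beta_j^{1-\theta}$.
\end{proof}

We now specify the radii. Fix $q\in(0,1)$, $\lambda>0$, and an increasing, concave, unbounded sequence $\{t_k\}$ with $t_0\ge1$. The \emph{intermittent rule} is
\begin{equation}\label{eq:rule}
\beta_k=\begin{cases}e^{-t_k}&\text{with probability }p_k:=1-(t_k/t_{k+1})^\lambda,\\ q^k&\text{otherwise.}\end{cases}
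\end{equation}
Let $\mathcal L$ be the random set of iterations at which the first alternative is drawn. Group the iterations into the blocks $J_i:=\{k\mid2^i\le t_k<2^{i+1}\}$, $i\ge0$.

\begin{lemma}[Summability and long gaps]\label{lem:rule}
The rule \eqref{eq:rule} satisfies Assumption~\ref{ass:sum}, and $\liminf_i\sum_{k\in J_i}p_k>0$. Almost surely:
\begin{enumerate}
\item[(i)] $S(s):=\sum_{k\in\mathcal L}e^{-st_k}<\infty$ for every $s>0$;
\item[(ii)] for every integer $m\ge1$, there are infinitely many $i$ with $\mathcal L\cap(J_i\cup\dots\cup J_{i+m-1})=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k_i=\min\{k\mid t_k\ge2^i\}$. By concavity the increments of $t_k$ are bounded, so $t_{k_i}/2^i\to1$ and
\[
\pi_i:=\prod_{k\in J_i}(1-p_k)=(t_{k_i}/t_{k_{i+1}})^\lambda\to2^{-\lambda}.
\]
Since $1-\pi_i\le\sum_{k\in J_i}p_k\le-\log\pi_i$, these sums are bounded and have a positive lower limit. Therefore $\E S(s)\le C\sum_ie^{-s2^i}<\infty$. Taking $s=1$ gives Assumption~\ref{ass:sum}, and taking all rational $s>0$ gives (i). As $i$ runs through the multiples of $m$, the events in (ii) are independent and their probabilities tend to $2^{-m\lambda}$. The second Borel--Cantelli lemma gives (ii).
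\end{proof}

The main result follows by combining these lemmas.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:level} holds, and run Algorithm~\ref{alg:pdca} with the rule \eqref{eq:rule}. Assume one of the following:
\begin{enumerate}
\item[(a)] Assumption~\ref{ass:loj} holds (for instance, $\phi$ and $\psi$ are subanalytic), and $t_k=o(\log k)$;
\item[(b)] Assumption~\ref{ass:loj} holds with exponent $\frac12$ (for instance, $\phi$ and $\psi$ are PLQ), and $t_k=o(k)$.
\end{enumerate}
Then, almost surely, $\sum_k\|x^{k+1}-x^k\|<\infty$ and $\{x^k\}$ converges to a d-stationary point $x^*$ of \eqref{eq:dc}. Moreover,
\[
\|x^k-x^*\|=O\big(e^{-(1-\theta)t_k/4}\big),
\]
where $\theta\in[\frac12,1)$ and the implied constant may depend on the sample path, and $\theta=\frac12$ in case (b).
\end{theorem}
\begin{proof}
Fix a sample path on which Lemmas~\ref{lem:descent}, \ref{lem:criterion} and~\ref{lem:rule} hold. By Lemma~\ref{lem:rule}(i), $\sum_k\beta_k^s<\infty$ for all $s>0$. So Lemma~\ref{lem:length} applies, and the sequence has finite length and a limit $x^*$.

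Let $s=(1-\theta)/2$ and $\tau_k:=\inf\{t_j\mid j\in\mathcal L,\ j>k/2\}$. Then
\[
\sum_{j>k/2}\beta_j^{1-\theta}\le\sum_{j>k/2}q^{2sj}+S(s)e^{-s\tau_k}.
\]
In both cases (a) and (b), the geometric sum and $\omega_k$ are $o(e^{-t_k})$. Hence
\begin{equation}\label{eq:dist}
\|x^k-x^*\|\le o(e^{-t_k})+Ce^{-s\tau_k}.
\end{equation}
Concavity and $t_0>0$ give $t_{2j}\le2t_j$. Thus $\tau_k\ge t_k/2$, which proves the rate.

It remains to verify \eqref{eq:criterion}. Choose $m$ with $2^{m-2}s\ge2$. Let $\mathcal K$ be the union of the blocks $J_{i+1}$ over the infinitely many $i$ given by Lemma~\ref{lem:rule}(ii). Then $\sum_{k\in\mathcal K}p_k=\infty$. For such an $i$ and $k\in J_{i+1}$, we have $\tau_k\ge t_k/2\ge2^i$. No $j\in\mathcal L$ has $2^i\le t_j<2^{i+m}$, so in fact
\[
\tau_k\ge2^{i+m}>2^{m-2}t_k .
\]
Thus $e^{-s\tau_k}\le e^{-2t_k}$, and \eqref{eq:dist} gives $\|x^k-x^*\|=o(e^{-t_k})$ along $\mathcal K$. Given $M>0$, it follows that $H_k(M\|x^k-x^*\|)\ge p_k$ for all large $k\in\mathcal K$. So \eqref{eq:criterion} holds, and $x^*$ is d-stationary by Lemma~\ref{lem:criterion}.
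\end{proof}

\begin{remark}
The single choice $t_k=\sqrt{\log(k+3)}$ works for all subanalytic problems, with any $q$, $\lambda$ and $\sigma$. For the models of Example~\ref{ex:plq}, one can take $t_k=(k+1)^b$ with any $b\in(0,1)$, which gives $\|x^k-x^*\|=O(e^{-k^b/8})$. In these models the limit is a local minimizer, as is every d-stationary point when $\psi$ is piecewise affine \cite{PRA}. The rates are asymptotic. They do not bound the time needed to leave a critical point, since $p_{\min}$ may be exponentially small in $n$ and large radii are rare.
\end{remark}

\section{Hybrid Perturbed DCA with Vanishing Regularization}\label{sec:hybrid}

When function values are available, Assumption~\ref{ass:loj} can be dropped and the conclusion strengthened to local minimality. Fix an anchor $a\in\R^n$ and a weight $\mu\ge0$, and set
\[
\ell(x):=\|x-a\|^2,\qquad\mu_k:=\frac{\mu}{\log(k+2)},\qquad\zeta_k:=\zeta+\mu_k\ell .
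\]
Let $T_k$ be the map $T$ with $\phi$ replaced by $\phi+\mu_k\ell$. Evaluating it still takes one proximal step for $\phi$. For $\mu=0$, Algorithm~\ref{alg:hybrid} is \cite[Alg.~4]{FY}. Our analysis combines the covering argument of random search \cite{SW,GH} with the classical selection of minimizers by a vanishing Tikhonov term \cite{Att}.

\begin{algorithm}[htbp]
\caption{Hybrid perturbed DCA with vanishing regularization}\label{alg:hybrid}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\dom\phi$, $\sigma>0$, $\eta\in(0,\sigma/2)$, $\bar\alpha>0$, $a\in\R^n$, $\mu\ge0$.
\FOR{$k=0,1,\dots$}
\STATE Draw $\alpha_k\sim\mathrm{Unif}(0,\bar\alpha)$ and $\xi^k\sim\mathrm{Unif}(\mathbb S^{n-1})$, independently of each other and of the history $\F_k$.
\STATE Set $\hat x^k=x^k+\alpha_k\xi^k$ and $y^k=T_k(\hat x^k,g^k)$, where $g^k\in\partial\psi(\hat x^k)$.
\IF{$\zeta_k(y^k)\le\zeta_k(x^k)-\eta\|y^k-\hat x^k\|^2$}
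\STATE Set $x^{k+1}=y^k$ and $r_k=\|y^k-\hat x^k\|$.
\ELSE
\STATE Set $x^{k+1}=T_k(x^k,h^k)$, where $h^k\in\partial\psi(x^k)$, and $r_k=\|x^{k+1}-x^k\|$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Descent and comparison]\label{lem:hdescent}
Suppose that Assumption~\ref{ass:level} holds. The iterates stay in the compact set $X=\{\zeta\le\zeta_0(x^0)\}$, the values $\zeta_k(x^k)$ are nonincreasing with a finite limit $\zeta^*$, and $\limsup_k\|x^{k+1}-x^k\|\le\bar\alpha$. There is a constant $C$ such that
\begin{equation}\label{eq:compare}
\zeta_{k+1}(x^{k+1})\le\zeta_k(z)+C\|\hat x^k-z\|\qquad\text{whenever }\|\hat x^k-z\|\le1 .
\end{equation}
\end{lemma}
\begin{proof}
The acceptance test, or Proposition~\ref{prop:basic}(i) for a fallback step, gives
\[
\zeta_{k+1}(x^{k+1})\le\zeta_k(x^{k+1})\le\zeta_k(x^k)-\eta r_k^2 .
\]
Since $\zeta_k\ge\zeta$, we get $x^k\in X$, convergence of the values and $r_k\to0$. Also $\|x^{k+1}-x^k\|\le r_k+\bar\alpha$.

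If $y^k$ is rejected, then $\zeta_k(x^{k+1})\le\zeta_k(x^k)<\zeta_k(y^k)+\eta\|y^k-\hat x^k\|^2$. So in both branches $\zeta_k(x^{k+1})\le\zeta_k(y^k)+\frac\sigma2\|y^k-\hat x^k\|^2$. Now \eqref{eq:compare} follows from Proposition~\ref{prop:basic}(i) for $\zeta_k$, because $\partial\psi$ is bounded on $X+\mathbb B(0,\bar\alpha+1)$.
\end{proof}

The next lemma shows that the perturbed points fill a ball around the iterates. Let $I_m:=\{k\mid2^m\le k<2^{m+1}\}$.

\begin{lemma}[Covering by perturbed points]\label{lem:cover}
Suppose that Assumption~\ref{ass:level} holds. Almost surely:
\begin{enumerate}
\item[(i)] if $x^*$ is a cluster point of $\{x^k\}$, then every $z\in\mathbb B(x^*,\bar\alpha)$ is a cluster point of $\{\hat x^k\}$;
\item[(ii)] for each large $m$, there is a point $z^m$ within $m^{-2}$ of $\{x^k\mid k\in I_m\}$ such that every $z\in\mathbb B(z^m,\bar\alpha)$ is within $4m^{-2}$ of $\{\hat x^k\mid k\in I_m\}$.
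\end{enumerate}
\end{lemma}
\begin{proof}
The density of $\alpha_k\xi^k$ is bounded below on $\mathbb B(0,\bar\alpha)$. If $0<\delta\le\bar\alpha$ and $\|x^k-u\|\le\bar\alpha+\delta$, then $\mathbb B(x^k,\bar\alpha)\cap\mathbb B(u,3\delta)$ contains a ball of radius $\delta$. Hence, for a constant $c>0$,
\begin{equation}\label{eq:hit}
\Prob(\|\hat x^k-u\|\le3\delta\mid\F_k)\ge c\delta^n\quad\text{on the event }\{\|x^k-u\|\le\bar\alpha+\delta\}.
\end{equation}
Apply the conditional Borel--Cantelli lemma for all rational $u$ and $\delta$. Taking $\|u-z\|<\delta/2$ and letting $\delta\to0$ gives (i).

For (ii), let $\delta=m^{-2}$ and let $U_m$ be a deterministic $\delta/2$-net of $X+\mathbb B(0,\bar\alpha+1)$ with $O(m^{2n})$ points. Call $u\in U_m$ \emph{missed} if $\|x^k-u\|\le\bar\alpha+\delta$ for at least $2^{m/2}$ indices $k\in I_m$, but $\|\hat x^k-u\|>3\delta$ for all $k\in I_m$. Applying \eqref{eq:hit} at these indices in succession, we see that $u$ is missed with probability at most $\exp(-cm^{-2n}2^{m/2})$. By a union bound and the Borel--Cantelli lemma, almost surely no point is missed for large $m$.

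For large $m$, some $z^m\in U_m$ is within $\delta/2$ of $x^k$ for at least $2^m/|U_m|\ge2^{m/2}$ indices $k\in I_m$. Given $z\in\mathbb B(z^m,\bar\alpha)$, take $u\in U_m$ with $\|u-z\|\le\delta/2$. Then $\|x^k-u\|\le\bar\alpha+\delta$ at those indices. Since $u$ is not missed, (ii) follows.
\end{proof}

\begin{theorem}\label{thm:hybrid}
Suppose that Assumption~\ref{ass:level} holds, and run Algorithm~\ref{alg:hybrid}.
\begin{enumerate}
\item[(i)] For any $\mu\ge0$, almost surely every cluster point $x^*$ minimizes $\zeta$ over $\mathbb B(x^*,\bar\alpha)$.
\item[(ii)] Let $\mu>0$. For Lebesgue-almost every $a$, there is a countable set of radii such that, for $\bar\alpha$ outside this set, the whole sequence $\{x^k\}$ converges almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
Work on a sample path on which Lemma~\ref{lem:cover} holds. Let $x^*$ be a cluster point. Lemma~\ref{lem:cover}(i) and \eqref{eq:compare} give $\zeta^*\le\zeta(z)$ for all $z\in\mathbb B(x^*,\bar\alpha)$. Lower semicontinuity gives $\zeta(x^*)\le\zeta^*$. This proves (i). It also shows that $\zeta=\zeta^*$ at every cluster point and that $\zeta(x^k)\ge\zeta^*$ for large $k$. We prove (ii) in three steps.

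\emph{Step 1: the exceptional parameters.} For each closed ball $B$ with rational center and radius that meets $\dom\phi$, let $A_B$ be the compact set of minimizers of $\zeta$ over $B$. The distance to a closed set is differentiable almost everywhere, and the nearest point is unique wherever it is differentiable. So for almost every $a$, each set $A_B\cup A_{B'}$ has a unique point nearest to $a$. Fix such an $a$.

Write $x\preceq z$ if $\zeta(x)<\zeta(z)$, or if $\zeta(x)=\zeta(z)$ and $\ell(x)\le\ell(z)$. Let $Z$ be the set of $z\in\dom\phi$ such that $z\preceq x$ for all $x$ near $z$. Each $z\in Z$ is the point of some $A_B$ nearest to $a$, so $Z$ is countable. Two points of $Z$ with the same value of $\ell$ are both nearest points of some $A_B\cup A_{B'}$, so $\ell$ is injective on $Z$. Put
\[
\rho(z):=\inf\{\|x-z\|\mid x\ne z,\ x\preceq z\},
\]
and assume that $\bar\alpha$ is not in the countable set $\rho(Z)$. This set does not depend on the sample path.

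\emph{Step 2: a candidate limit.} Fix $z$ with $\zeta(z)=\zeta^*$. If $m$ is large and $\|z-z^m\|\le\bar\alpha$, there is $j\in I_m$ with $\|\hat x^j-z\|\le4m^{-2}$. For $k\in I_{m+1}$, \eqref{eq:compare} then gives
\[
\zeta^*+\mu_k\ell(x^k)\le\zeta_k(x^k)\le\zeta_{j+1}(x^{j+1})\le\zeta^*+\mu_j\ell(z)+4Cm^{-2}.
\]
Here $\mu_j/\mu_k=1+O(1/m)$ and $1/\mu_k=O(m)$. So, for these $m$,
\begin{equation}\label{eq:anchor}
\max_{k\in I_{m+1}}\ell(x^k)\le\ell(z)+O(1/m),\qquad\ell(z^{m+1})\le\ell(z)+O(1/m).
\end{equation}

Let $v=\liminf_m\ell(z^m)$, and let $z^*$ be any cluster point of $\{z^m\}$ with $\ell(z^*)=v$. It is also a cluster point of $\{x^k\}$. If $\|z-z^*\|<\bar\alpha$ and $\zeta(z)=\zeta^*$, then \eqref{eq:anchor} holds for infinitely many $m$, so $v\le\ell(z)$. Together with (i), this shows that $z^*\preceq z$ for every $z$ in the open ball of radius $\bar\alpha$ about $z^*$. Hence $z^*\in Z$. By injectivity, $z^*$ is the only cluster point of $\{z^m\}$ with $\ell\le v$.

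If $x$ lies in this open ball and $x\preceq z^*$, then $x\in Z$ and $\ell(x)=v$, so $x=z^*$. Thus $\rho(z^*)\ge\bar\alpha$, and Step~1 gives $\rho(z^*)>\bar\alpha$.

\emph{Step 3: convergence.} The set $\mathcal M=\{m\mid\|z^m-z^*\|\le\bar\alpha\}$ is infinite. By \eqref{eq:anchor} with $z=z^*$ and the uniqueness just proved, $z^{m+1}\to z^*$ along $\mathcal M$. So $m+1\in\mathcal M$ for all large $m\in\mathcal M$, and $\mathcal M$ contains all large integers. Now \eqref{eq:anchor} gives $\limsup_k\ell(x^k)\le v$. Every cluster point $x$ of $\{x^k\}$ therefore satisfies $x\preceq z^*$, so either $x=z^*$ or $\|x-z^*\|\ge\rho(z^*)$.

Suppose that $x^k\not\to z^*$. Then for some $\delta\in(0,\rho(z^*)-\bar\alpha)$ there are infinitely many $k$ with $\|x^k-z^*\|\le\delta<\|x^{k+1}-z^*\|$. By Lemma~\ref{lem:hdescent}, this produces a cluster point whose distance from $z^*$ lies in $[\delta,\delta+\bar\alpha]$, a contradiction.
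\end{proof}

\begin{remark}
The exceptional parameters are avoided almost surely if $a$ and $\bar\alpha$ are drawn once, independently, from distributions with densities. Part (ii) is false for $\mu=0$. If $\phi$ is the indicator of $[-1,1]$ and $\psi=0$, every $\hat x^k\in[-1,1]$ is accepted. Steps longer than $\frac12\min\{\bar\alpha,1\}$ then have conditional probability bounded away from zero, so the sequence diverges almost surely.
\end{remark}

\section{Counterexamples}\label{sec:counter}

We return to the perturbed DCA, now with prescribed radii $\alpha_k$. In each instance below, $\psi$ is a maximum of at most two linear functions and $\zeta$ has bounded level sets. The smoothness and exposedness assumptions of \cite{FY} hold, and $\gamma\equiv1$ is admissible.

\subsection{Nonincreasing radii}

The two cases of the next theorem together cover every deterministic nonincreasing sequence. Hence no such sequence can replace \eqref{eq:rule} in Theorem~\ref{thm:main}(a).

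\begin{theorem}\label{thm:monotone}
Let $\{\alpha_k\}$ be deterministic, positive and nonincreasing.
\begin{enumerate}
\item[(i)] Suppose that $\sum_k\alpha_k^{2m}<\infty$ for some integer $m\ge1$. For every $\delta>0$, there are a semialgebraic instance and a starting point such that, with probability at least $1-\delta$, the perturbed DCA converges to a point that is not d-stationary.
\item[(ii)] Suppose that $\sum_k\alpha_k^2=\infty$. If $\phi$ is the indicator of $[-1,1]$ and $\psi=0$, the perturbed DCA diverges almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The iterates for the functions $\sigma R^2\phi(\cdot/R)$ and $\sigma R^2\psi(\cdot/R)$, divided by $R$, are the iterates for $\phi$ and $\psi$ with proximal parameter $1$ and radii $\alpha_k/R$. So we may assume that $\sigma=1$, that $\alpha_0\le1$, and that $S:=\sum_k\alpha_k^{2m}$ is as small as we wish. Take $n=16(m+1)$, $x^0=(1,0,\dots,0)$ and
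\[
\phi(x)=\sum_{i=1}^n\max\{-x_i,0\}+\frac{\|x\|^{2m+2}}{2m+2},\qquad\psi(x)=\max\Big\{0,-2\sum_{i=1}^nx_i\Big\}.
\]
The origin is not d-stationary, since $\zeta'(0;-x^0)=-1$.

Let $\tau=\inf\{k\mid\|x^k\|<n\alpha_k\}$. Suppose that $k<\tau$ and $x^k\ge0$. Then $\sum_i\hat x_i^k\ge\|x^k\|-\sqrt n\alpha_k>0$, so $g^k=0$. Since each $\hat x_i^k\ge-1$, the optimality condition for \eqref{eq:sub} gives
\begin{equation}\label{eq:example}
(1+\|x^{k+1}\|^{2m})\,x^{k+1}=(\hat x^k)_+\ne0 .
\end{equation}
By induction, $x^k\ge0$ and \eqref{eq:example} hold for all $k<\tau$.

We next show that $V(x):=\|x\|^{-2m}$ satisfies
\begin{equation}\label{eq:V}
\E[V(x^{k+1})\mid\F_k]\le V(x^k)+2m\qquad\text{on }\{k<\tau\}.
\end{equation}
With $s=\|x^{k+1}\|^{2m}$, \eqref{eq:example} gives
\[
V(x^{k+1})-V((\hat x^k)_+)=\frac{1-(1+s)^{-2m}}{s}\le2m .
\]
Write $x=x^k$, $e=\alpha_k\xi^k$, $b=\alpha_k/\|x\|\le1/n$ and $\|(x+e)_+\|^2=\|x\|^2(1+u)$. Then
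\[
\|x\|^2u=2\langle x,e\rangle+\big(\|e\|^2-\|(x+e)_-\|^2\big).
\]
Because $x\ge0$, the term in parentheses lies between $\|e_+\|^2$ and $\|e\|^2$. Hence, conditionally on $\F_k$,
\[
u\ge-\frac2n,\qquad\E u\ge\frac{b^2}2,\qquad\E u^2\le\Big(\frac{2b}{\sqrt n}+b^2\Big)^2\le\frac{8b^2}n=\frac{b^2}{2(m+1)} .
\]
Since $(1-2/n)^{m+2}\ge\frac12$, Taylor's formula gives $(1+u)^{-m}\le1-mu+m(m+1)u^2$. So $\E(1+u)^{-m}\le1$, which proves \eqref{eq:V}.

Let $W_k=\alpha_k^{2m}V(x^k)+2m\sum_{j\ge k}\alpha_j^{2m}$. By \eqref{eq:V} and $\alpha_{k+1}\le\alpha_k$, the process $W_{\min\{k,\tau\}}$ is a nonnegative supermartingale. On $\{\tau<\infty\}$ we have $W_\tau\ge n^{-2m}$. Therefore
\[
\Prob(\tau<\infty)\le n^{2m}W_0\le(2m+1)n^{2m}S\le\delta
\]
for small $S$. On $\{\tau=\infty\}$, \eqref{eq:example} gives $\|x^{k+1}\|+\|x^{k+1}\|^{2m+1}\le\|x^k\|+\alpha_k$. So $\|x^k\|\le1$ for all $k$, and $L=\limsup_k\|x^k\|$ satisfies $L+L^{2m+1}\le L$. Thus $x^k\to0$.

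(ii) Here $x^{k+1}$ is the projection of $x^k+\alpha_k\xi^k$ onto $[-1,1]$. The partial sums of $\sum_k\alpha_k\xi^k$ form a martingale with bounded increments, which diverges almost surely by the three-series theorem. Its lower and upper limits are therefore $-\infty$ and $+\infty$ \cite[Thm.~4.3.1]{Dur}. If $x^k$ converged to a limit above $-1$, then $x^{k+1}\le x^k+\alpha_k\xi^k$ for all large $k$, which contradicts boundedness. A limit below $1$ is excluded in the same way.
\end{proof}

\subsection{Objectives without the \L ojasiewicz inequality}

The last example applies in particular to the rule \eqref{eq:rule}. It shows that Assumption~\ref{ass:loj} cannot be deleted from Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:flat}
Let the radii have any fixed law with $\sum_k\alpha_k<\infty$ almost surely. Let $\delta>0$ and $\psi(x)=\max\{0,-x\}$ on $\R$. There are a convex $C^1$ function $\phi$ and a starting point such that Assumption~\ref{ass:level} holds and, with probability at least $1-\delta$, the perturbed DCA converges to a point that is not d-stationary.
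\end{proposition}
\begin{proof}
Let $R_k=\sum_{j\ge k}\alpha_j$. By Egorov's theorem, there are deterministic numbers $b_k\downarrow0$ and an event of probability at least $1-\delta$ on which $R_k\le b_k$ for all $k$. Put $u_k=2^{-k}+b_k$. Choose $\phi'$ odd, continuous, strictly increasing and unbounded, with $\phi'(u_k)=\sigma2^{-k-1}$. Let $x^0=u_0$.

On this event, we claim that $x^k\ge2^{-k}+R_k$ for all $k$. This holds for $k=0$. If it holds for $k$, then $\hat x^k\ge z:=2^{-k}+R_{k+1}$, where $0<z\le u_k$. So $g^k=0$ and
\[
x^{k+1}\ge\prox_{\phi/\sigma}(z)\ge z-\phi'(z)/\sigma\ge2^{-k-1}+R_{k+1}.
\]
Summing $x^{k+1}+\phi'(x^{k+1})/\sigma\le x^k+\alpha_k$ now gives $\sum_k\phi'(x^k)<\infty$. Hence $x^k\to0$, while $\zeta'(0;-1)=-1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
With intermittent radii, the perturbed DCA converges almost surely, with finite length, to a d-stationary point of any subanalytic DC program with bounded level sets. It needs no relative-rate condition and no safeguard, and no deterministic nonincreasing sequence of radii achieves the same. The hybrid method can diverge as originally stated, but with a vanishing regularization and generic parameters it converges almost surely to a local minimizer under bounded level sets alone. We have not tested the new radii numerically. It remains open whether a deterministic nonmonotone sequence can replace \eqref{eq:rule}, and whether an adaptive rule can match the convergence rate of the unperturbed DCA.

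\end{document}
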